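# Batch normalization does not prevent rank collapse for GELU, SiLU, or softplus

Claude

*Autonomous unpublished manuscript*

**Abstract**—Batch normalization keeps the samples of a batch apart in wide random linear networks, and it is commonly expected to do so for the activations used in practice. We show that this fails for GELU, SiLU, and softplus. On an open set of well-conditioned batches, all but a small fraction of the samples merge into one point, exponentially fast in the depth. This happens at infinite width and at every width above a constant independent of the batch size. For softplus, it suffices to take a large orthonormal batch and lengthen a fixed number of its samples by one percent. At infinite width, only a fixed number of distinct points then survives, however large the batch.

## I. Introduction

A deep network is a poor feature extractor if it sends different inputs to the same point. Randomly initialized networks tend to do this, so that the Gram matrix of a batch loses rank with depth. Batch normalization (BN) [1] is the standard remedy, and the avoidance of rank collapse is one of the main explanations offered for its success [2]–[6]. The unconditional proofs that deep representations stay well conditioned concern linear networks. Whether this guarantee extends to the nonlinear activations in practical use has remained open. We show that it does not.

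### A. Prior work

For linear networks of width $n$, normalization maintains a rank of order at least $\sqrt n$ [3] and orthogonalizes the batch [4], [6]. For a wide range of nonlinear activations, well-conditioned representations are obtained in [5] under an ergodicity hypothesis.

At infinite width, Yang et al. [2] prove that linear networks drive the batch to a regular simplex. For nonlinear networks they assume this [2, Assumption 1] and deduce that gradients explode. Their simulations support the assumption for most practical activations, and they attribute its failures to rapidly growing ones, such as high powers of ReLU.

Nachum et al. [7] remove the rescaling step from BN and observe that ReLU networks then form one cluster and one outlier. They prove this in a simplified model and list the combination of centering, rescaling, and nonlinearity as untreated. For smooth variants of ReLU without normalization, instabilities in the propagation of lengths are described in [8].

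### B. Our contributions

We prove exponential collapse for complete BN layers and a class of Lipschitz activations containing GELU, SiLU, and softplus (Theorem II.4). The constants do not depend on the batch size. We then show that nearly orthonormal batches are drawn into the collapsing regime (Theorem III.1).

Our starting point is Getter's argument for energy decay [9], which builds on [10]. A nonnegative feature places a definite share of its energy on the constant function, namely its squared $L^1/L^2$ ratio, and the resulting one-layer bounds multiply over depth. We use this ratio on two measure spaces.

- **On the batch**, it measures the energy removed by centering (see also [11]). It is small when few samples carry the energy.
- **On the space of neurons**, it is bounded below. This produces a large eigenvalue that centering cannot remove, which is what allows our estimates to be iterated indefinitely.

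We also use the Laplace representation of BN from [2], Hermite expansions as in [12], and a majorization property of Schur products [13].

## II. Rank collapse in batch-normalized feature extractors

### A. The model

Let $x_1,\dots,x_B$ be points of a real separable Hilbert space, not all equal. A neuron with standard Gaussian weight $w$ computes $\langle w,x\rangle$, subtracts the batch mean, divides by the batch standard deviation, and applies an activation $\phi$. In infinite dimension, $w$ is an isonormal process. As in [2], no stabilizer is added to the variance. Inputs outside the batch are processed with the statistics of the batch.

A neuron is unaffected by a common translation or rescaling of its inputs. We therefore write $\Phi_\ell(x)$ for the representation at depth $\ell\ge0$, translated and rescaled so that the points $z_b=\Phi_\ell(x_b)$ satisfy
$$\sum_b z_b=0,\qquad \frac1B\sum_b\|z_b\|^2=1 .$$
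Put
$$s^2=\frac1B\sum_b\langle w,z_b\rangle^2,\qquad F_w(z)=\phi\Big(\frac{\langle w,z\rangle}{s}\Big)-\frac1B\sum_b\phi\Big(\frac{\langle w,z_b\rangle}{s}\Big).$$
For width $n<\infty$, let $\nu$ be the empirical measure of $n$ independent weights, drawn afresh in each layer. For $n=\infty$, let $\nu$ be the law of $w$. Then $\Phi_{\ell+1}=T\circ\Phi_\ell$, where
$$T(z)=V^{-1/2}F_\cdot(z)\in L^2(\nu),\qquad V=\frac1B\sum_b\|F_\cdot(z_b)\|_{L^2(\nu)}^2 .$$
The event $V=0$ is counted as a failure in our probability bounds. The case $n=\infty$ is the mean-field recursion of [2].

The Gram matrix $\Sigma=(\langle z_a,z_b\rangle/B)_{a,b}$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with sum one. We track
$$t(\Sigma)=\sum_{j\ge8}\lambda_j,\qquad m=\frac1B\sum_b\|z_b\|,\qquad \Gamma=\mathbb E\,s^{-2}\ge1 .$$
The *tail* $t$ is the energy outside the seven leading directions. The number $m$ is the $L^1/L^2$ ratio of the batch. A subscript $\ell$ on $t$, $m$, $\Gamma$, or $\Sigma$ refers to the depth.

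**Assumption II.1.** *The activation $\phi$ is Lipschitz, $\sup_x|\phi(x)-x_+|<\infty$, and $\phi$ is continuously differentiable near $0$ with $|\phi'(0)|\le1/2$.*

This is assumed throughout. It holds for GELU $\frac x2(1+\operatorname{erf}(x/\sqrt2))$, SiLU $x/(1+e^{-x})$, and softplus $\log(1+e^x)$. It also holds with any BN gain $\gamma>0$, which amounts to using $\phi(\gamma x)/\gamma$. Additive constants have no effect, so we take $\phi(0)=0$.

### B. Energy propagation in sparse batches

When $m$ is small, the energy sits on a few long samples. For these, centering is negligible and $\phi$ acts like ReLU. The next Gram matrix should thus be close to
$$R=2\,\mathbb E\,[u_+u_+^\top],\qquad u=\Big(\frac{\langle w,z_b\rangle}{\sqrt B\,s}\Big)_{b\le B}.$$
Since $u$ is a symmetric random unit vector, $R$ has trace one.

**Proposition II.2.** *There is an absolute constant $\delta_*\in(0,1/2000]$ such that, whenever $t=t(\Sigma)>0$:*

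*(a) $t(R)\ge0.511\,\Gamma\,t$.*

*(b) If $t\le2\delta_*$, then $\lambda_1(R)\ge0.3409$.*

*(c) If $t\le\delta_*$ and $\lambda_1(\Sigma)\ge0.34$, then $t(R)\ge1.001\,t$.*

*Proof.* See Appendix A. ∎

Next we compare $R$ with the Gram matrix $\Sigma'$ produced by an actual layer.

**Proposition II.3.** *For $\delta,\eta>0$ there are $\varepsilon_1,c,C>0$, depending only on $\delta,\eta,\phi$, with the following property. If $t(\Sigma)\ge\delta$ and $m\le\varepsilon_1$, then the event*
$$\mathcal E=\{V\ge0.4995,\ \|\Sigma'-R\|_{\rm op}\le\eta\}$$
*has probability at least $1-Ce^{-cn}$, and it is certain for $n=\infty$. Moreover,*
$$\mathbb E\big[1_{\mathcal E}\|T(z)-T(\tilde z)\|^2\big]\le0.502\,\Gamma\,\|z-\tilde z\|^2\qquad\text{for }\|z\|,\|\tilde z\|\le\varepsilon_1. \tag{1}$$

*Proof.* See Appendix B. ∎

The factor $\Gamma$ is how BN resists collapse: division by the random number $s$ amplifies weak directions. It can be large in any given layer. However, it multiplies the tail as well, and $0.502<0.511$. Because the tail never exceeds one, distances between short samples must shrink.

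The errors in Proposition II.3 are additive, so this reasoning requires the tail to stay away from zero. Parts (b) and (c) of Proposition II.2 ensure that it does.

### C. An exponential rate of collapse

**Theorem II.4.** *For $\delta,\theta\in(0,1)$ there are $\varepsilon,c,C>0$, depending only on $\delta,\theta,\phi$, such that the following holds for every batch with $t_0\ge\delta$ and $m_0\le\varepsilon$.*

*(i) Let $n<\infty$ and $L\in\mathbb N$. With probability at least $1-\theta-CLe^{-cn}$, there is a set $I$ of at least $(1-\theta)B$ samples such that*
$$\|\Phi_\ell(x_a)-\Phi_\ell(x_b)\|^2\le0.985^{\ell}\qquad(a,b\in I,\ \ell\le L).$$
*In particular, $\sum_{j>\theta B+1}\lambda_j(\Sigma_\ell)\le0.985^\ell$.*

*(ii) Let $n=\infty$. The ball $\mathcal U=\{x:\|\Phi_0(x)\|\le\sqrt\varepsilon\}$ contains at least $(1-\theta)B$ samples, and*
$$\|\Phi_\ell(x)-\Phi_\ell(\tilde x)\|^2\le t_0^{-1}\,0.985^{\ell}\,\|\Phi_0(x)-\Phi_0(\tilde x)\|^2\qquad(x,\tilde x\in\mathcal U,\ \ell\ge0).$$

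*Proof.* See Appendix C. ∎

A *$(k,\rho)$-batch* consists of $B$ orthogonal inputs, of which $k$ have length $\rho>1$ and the remaining *short* ones have length one. On the orthogonal complement of the constants, its Gram matrix $\Sigma_0$ has condition number at most $\rho^2$.

**Corollary II.5.** *Let $n=\infty$. There is $C_0=C_0(\phi)$ such that, if $9\le k\le B/C_0$ and $\rho^2\ge C_0B/k$, the short samples of a $(k,\rho)$-batch merge exponentially fast. The same holds for all sufficiently close batches.*

*Proof.* The largest eigenvalue has multiplicity at least $k-1$, so $t_0\ge1/8$. Before standardization, the batch variance is at least $(k-1)\rho^2/B$, and a short sample has squared distance at most $1+k\rho^2/B^2$ from the mean. Thus $\|z_b\|^2\le4/C_0$ for short samples. By Cauchy–Schwarz, the long samples contribute at most $\sqrt{k/B}$ to $m_0$. Apply Theorem II.4(ii) with $\delta=1/9$, taking $C_0$ large enough that its hypotheses hold strictly. ∎

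For $k=9$, at most ten distinct points survive. For $k=\lfloor B/C_0\rfloor$, the condition number of the input can be bounded independently of $B$.

**Remark II.6.** By part (ii), gradients computed with the batch statistics held fixed vanish exponentially on a ball containing most of the batch. This is compatible with the explosion theorem of [2], whose Assumption 1 fails here. We make no claim about gradients through the batch statistics or at the surviving samples.

The collapse is also not to rank one, since the proof keeps the tail bounded below. A few samples retain the variance, while the others become indistinguishable.

## III. Rank collapse of nearly orthonormal batches

Theorem II.4 starts from a batch whose energy is already sparse. The network can create this sparsity by itself.

**Theorem III.1.** *Let $\rho>1$ and $\theta\in(0,1)$. Let $\phi$ be softplus with any gain, or GELU or SiLU with gain at most a constant $\gamma_0(\rho)>0$. There are $k_0,f_0,c,C>0$ such that, whenever $k_0\le k\le f_0B$, every batch in a neighborhood of a $(k,\rho)$-batch has the following properties.*

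*(i) For $n=\infty$, the squared distances between its $B-k$ short samples are $O(0.985^\ell)$.*

*(ii) There is a depth $\ell_0$ such that, for all sufficiently large $n$ and all $L$, the following holds with probability at least $1-2\theta-CLe^{-cn}$. At least $(1-\theta)B$ samples have pairwise squared distances at most $0.985^{\ell-\ell_0}$ for $\ell_0\le\ell\le L$.*

*Proof.* See Appendix D. ∎

**Remark III.2.** Take softplus with the default gain $\gamma=1$, $\rho=1.01$, and $k=\lceil k_0\rceil$. For every sufficiently large $B$, the input has rank $B-1$ and condition number at most $1.0201$. Yet every limit point of the infinite-width Gram matrices has rank at most $k$.

**Remark III.3.** For GELU and SiLU at the default gain, we prove collapse for the batches of Section II, but not for nearly orthonormal ones. We do not determine the full basin of collapse or give numerical values for the thresholds on $B$ and $n$. ReLU itself violates Assumption II.1 and is not covered.

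Avoidance of rank collapse thus depends on the activation and on the batch, even among smooth Lipschitz activations at bounded distance from ReLU.

## IV. Appendix

Throughout, $g$, $g_j$, and $\xi$ denote independent standard Gaussian variables.

### A. Proof of Proposition II.2

Let $K=\frac1B\sum_bz_b\otimes z_b$. In an eigenbasis of $K$, we have $s^2=\sum_j\lambda_jg_j^2$. Put
$$D(x)=\mathbb Ee^{-xs^2}=\prod_j(1+2x\lambda_j)^{-1/2}.$$
Under the density $e^{-xs^2}/D(x)$, the weight $w$ is Gaussian with covariance $(\mathrm{Id}+2xK)^{-1}\preceq\mathrm{Id}$. The vector $su$ then has covariance $\Sigma^{(x)}=\Sigma(\mathrm{Id}+2x\Sigma)^{-1}$.

Each residue class of indices modulo $8$ carries eigenvalue mass at least $t/8$. Hence $D(x)\le(1+xt/4)^{-4}$. Using $s^{-2}=\int_0^\infty e^{-xs^2}dx$ and $s^{-4}=\int_0^\infty xe^{-xs^2}dx$, we obtain for every unit vector $e$
$$\Gamma=\int_0^\infty D(x)\,dx\le\frac4{3t},\qquad \mathbb E\frac{\langle w,e\rangle^2}{s^2}\le\Gamma,\qquad \mathbb E\frac{\langle w,e\rangle^4}{s^4}\le\frac8{t^2}. \tag{2}$$

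*Part (a).* For a positive semidefinite matrix $A$, Ky Fan's principle gives
$$t(A)=\min\{\operatorname{tr}A(\mathrm{Id}-P):\ 0\preceq P\preceq\mathrm{Id},\ \operatorname{tr}P=7\}.$$
So $t$ is monotone, homogeneous, and superadditive. Entrywise multiplication by a correlation matrix $M$ is self-adjoint, fixes $\mathrm{Id}$, and preserves the set of admissible $P$. Therefore $t(A\circ M)\ge t(A)$.

Let $v\sim\mathcal N(0,A)$ have correlation matrix $M$, with coordinates of variance zero declared uncorrelated with the others. The orthonormal Hermite coefficients $c_j$ of $\sqrt2\,x_+$ satisfy $c_0^2=1/\pi$ and $\sum_jc_j^2=1$. Dropping the constant term gives
$$2\,\mathbb E[v_+v_+^\top]\succeq\sum_{j\ge1}c_j^2\,A\circ M^{\circ(j-1)}.$$
The left side thus has tail at least $\kappa\,t(A)$, where $\kappa=1-1/\pi$. Apply this to $A=\Sigma^{(x)}$ and integrate against $D(x)\,dx$ to get
$$t(R)\ge\kappa\int_0^\infty D(x)\sum_{j\ge8}\frac{\lambda_j}{1+2x\lambda_j}\,dx\ge\kappa\,G_8\,t,\qquad G_j:=\int_0^\infty\frac{D(x)\,dx}{1+2x\lambda_j}. \tag{3}$$
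The numbers $\Gamma-G_j$ are nonnegative and nonincreasing in $j$. Their sum is $-2\int_0^\infty xD'(x)\,dx=2\Gamma$. Hence $G_8\ge3\Gamma/4$, and $3\kappa/4>0.511$.

*Part (b).* Let $P$ project onto seven leading eigenvectors of $K$, and put $r=\|Pw\|$. A coordinate $\omega_1$ of a uniform point on $S^6$ has density proportional to $(1-x^2)^2$, so $\mathbb E(\omega_1)_+=5/32$. Conditioning on $Pw$ and using Jensen's inequality,
$$\mathbb E\big[\langle w,z\rangle_+/r\big]\ge\tfrac5{32}\|Pz\|.$$
Let $X=\frac1B\sum_b\|z_b\|\langle w,z_b\rangle_+$. Then
$$\mathbb E\frac Xr\ge\frac5{32B}\sum_b\|Pz_b\|^2=\frac5{32}(1-t),\qquad \mathbb E\frac{s^2}{r^2}=\frac{1-t}7+\frac t5 .$$
Test $R$ against the unit vector $(\|z_b\|/\sqrt B)_b$. Cauchy–Schwarz gives
$$\lambda_1(R)\ge2\,\mathbb E\frac{X^2}{s^2}\ge\frac{2\,(\mathbb E[X/r])^2}{\mathbb E[s^2/r^2]}\ge\frac{175}{512}\cdot\frac{(1-t)^2}{1+2t/5}.$$
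This exceeds $0.3409$ for $t\le10^{-3}$. The constant $175/512$ is the squared $L^1/L^2$ ratio of the nonnegative feature $(\omega_1)_+$ on $S^6$.

*Part (c).* By the AM–GM inequality,
$$\prod_{j\le7}(1+2x\lambda_j)\le(1+2x\lambda_1)\Big(1+2x\,\frac{1-\lambda_1}6\Big)^6 .$$
The right side decreases in $\lambda_1\ge1/7$. Bounding the remaining factors by exponentials, we get
$$G_8\ge\int_0^\infty(1+0.68x)^{-1/2}(1+0.22x)^{-3}e^{-3xt}\,dx .$$
As $t\downarrow0$, this integral increases to
$$G_*=\mathbb E\Big[\Big(0.34g_1^2+0.11\sum_{j=2}^7g_j^2\Big)^{-1}\Big]=\frac75\,\mathbb E\frac1Y,\qquad Y=1+1.61\Big(\omega_1^2-\frac17\Big).$$
The first three moments of $\omega_1^2$ are $1/7$, $1/21$, and $5/231$. Thus $Y>0$ has mean one and central moments $M_2=1.61^2\cdot4/147$ and $M_3=1.61^3\cdot80/11319$. By Cauchy–Schwarz,
$$\mathbb E\frac1Y=1+\mathbb E\frac{(Y-1)^2}Y\ge1+\frac{M_2^2}{M_2+M_3}>1.0497 .$$
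So $\kappa G_*>1.0017$, and (3) proves the claim for sufficiently small $\delta_*$. ∎

### B. Proof of Proposition II.3

Let $L_\phi$ be the Lipschitz constant of $\phi$, and put $y=(F_w(z_b)/\sqrt B)_b$. Then $\|y\|\le L_\phi$. With $H=\int yy^\top d\nu$, we have $V=\operatorname{tr}H$ and $\Sigma'=H/V$.

The function $\phi(x)-x_+$ is bounded, Lipschitz, and zero at the origin. Hence its square is at most a constant times $|x|$. The batch mean subtracted in $F_w$ has modulus at most $L_\phi\frac1B\sum_b|\langle w,z_b\rangle|/s$, and this average is at most one. Consequently,
$$\mathbb E\|y-u_+\|^2\le\frac{C_\phi}B\sum_b\mathbb E\frac{|\langle w,z_b\rangle|}s\le C_\phi\,\Gamma^{1/2}m .$$
By (2), the trace norm of $\mathbb EH-R/2$ therefore tends to zero with $\varepsilon_1$, uniformly over $B$ and over batches with $t\ge\delta$.

For finite $n$, the matrix $H$ averages independent matrices of Hilbert–Schmidt norm at most $L_\phi^2$. So $\mathbb E\|H-\mathbb EH\|_{\rm HS}\le L_\phi^2/\sqrt n$. The bounded differences inequality, applied to this norm and to $\operatorname{tr}H$, gives the claimed probability of $\mathcal E$.

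For (1), choose $a>0$ with $\phi'^2\le0.2502$ on $[-a,a]$. Let $\mathcal B$ be the event that $|\langle w,z\rangle|/s$ or $|\langle w,\tilde z\rangle|/s$ exceeds $a$. By (2), $\mathbb P(\mathcal B)\le2\Gamma\varepsilon_1^2/a^2$. Splitting according to $\mathcal B$, and using Cauchy–Schwarz and (2),
$$\mathbb E\big(F_w(z)-F_w(\tilde z)\big)^2\le\Big(0.2502\,\Gamma+\frac{L_\phi^2}{\delta}\sqrt{8\,\mathbb P(\mathcal B)}\Big)\|z-\tilde z\|^2 .$$
For small $\varepsilon_1$, the bracket is at most $0.2505\,\Gamma$. Dividing by $V\ge0.4995$ proves (1). ∎

### C. Proof of Theorem II.4

We may decrease $\delta$ so that $\delta\le\delta_*$. Apply Proposition II.3 with $\delta/2$ and $\eta=10^{-4}\delta/2$. Then decrease $\theta$ so that $\theta\le1/2$ and $6\sqrt\theta\le\varepsilon_1$, and set $\varepsilon=\theta^3\delta$.

Let $\bar x$ be the mean of the input batch. Put $o_\ell=\Phi_\ell(\bar x)$ and $d_\ell(x)=\|\Phi_\ell(x)-o_\ell\|$. Let $\mathcal C_\ell$ be the event that $d_\ell(x_b)\le\theta$ for at least $(1-\theta)B$ samples.

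On $\mathcal C_\ell$, the other samples contribute at most $\sqrt\theta$ to $m_\ell$. As the batch is centered, $\|o_\ell\|\le\theta+\sqrt\theta+\theta\|o_\ell\|$. It follows that
$$\|o_\ell\|\le4\sqrt\theta,\qquad m_\ell\le6\sqrt\theta\le\varepsilon_1\qquad\text{on }\mathcal C_\ell. \tag{4}$$
Let $\mathcal E_\ell$ be the event of Proposition II.3 for the layer following depth $\ell$. Put $\mathcal A_\ell=\bigcap_{j<\ell}(\mathcal C_j\cap\mathcal E_j)$.

*Step 1: the tail persists.* If $t_\ell\ge\delta/2$ and $\mathcal E_\ell$ holds, Weyl's inequality gives $|t_{\ell+1}-t(R)|\le7\eta\le0.0007\,t_\ell$. Proposition II.2 then yields
$$t_{\ell+1}\ge0.51\,\Gamma_\ell\,t_\ell\ge t_\ell/2, \tag{5}$$
$$t_\ell\le2\delta_*\ \Longrightarrow\ \lambda_1(\Sigma_{\ell+1})\ge0.34, \tag{6}$$
$$t_\ell\le\delta_*,\ \lambda_1(\Sigma_\ell)\ge0.34\ \Longrightarrow\ t_{\ell+1}\ge t_\ell. \tag{7}$$

We show by induction that $t_\ell\ge\delta/2$ on $\mathcal A_\ell$. Work on $\mathcal A_{\ell+1}$. If $t_\ell\ge\delta$, which includes the case $\ell=0$, then (5) gives $t_{\ell+1}\ge\delta/2$. Otherwise $t_\ell<\delta_*$, and (5) at the preceding layer gives $t_{\ell-1}\le2\delta_*$. By (6), $\lambda_1(\Sigma_\ell)\ge0.34$. Now (7) gives $t_{\ell+1}\ge t_\ell\ge\delta/2$.

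*Step 2: a supermartingale.* For an input $x$, define
$$M_\ell(x)=\frac{d_\ell(x)^2}{0.985^\ell\,t_\ell}$$
if $\mathcal A_\ell$ holds and $d_j(x)\le\theta$ for all $j<\ell$. Otherwise put $M_\ell(x)=0$.

The variable $M_{\ell+1}(x)$ vanishes outside $\mathcal A_\ell\cap\mathcal C_\ell\cap\{d_\ell(x)\le\theta\}$, an event determined by the first $\ell$ layers. On that event, Step 1 and (4) allow us to apply (1) to $\Phi_\ell(x)$ and $o_\ell$. Together with (5) and $0.502/0.51<0.985$, this shows that $M_\ell(x)$ is a nonnegative supermartingale.

Call $x$ *captured* if $\sup_\ell M_\ell(x)\le\theta^2$. Since $t_\ell\le1$, induction shows that a captured input satisfies
$$d_\ell(x)^2\le\theta^2\,0.985^\ell\qquad\text{on }\mathcal A_\ell. \tag{8}$$
By the maximal inequality,
$$\mathbb P(x\text{ is not captured})\le\min\Big\{1,\frac{d_0(x)^2}{\delta\theta^2}\Big\}\le\frac{\|\Phi_0(x)\|}{\theta\sqrt\delta}.$$

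*Step 3: conclusion.* The expected fraction of uncaptured samples is at most $\varepsilon/(\theta\sqrt\delta)\le\theta^2$. With probability at least $1-\theta$, the set $I$ of captured samples therefore has at least $(1-\theta)B$ elements.

In that case, $\mathcal A_\ell$ implies $\mathcal C_\ell$ by (8). So $\mathcal A_L$ can fail only if $\mathcal A_\ell\cap\mathcal C_\ell\cap\mathcal E_\ell^c$ occurs for some $\ell<L$. Each of these events has probability at most $Ce^{-cn}$. The distance bound in (i) now follows from (8). For the eigenvalue bound, project away the span of one sample in $I$ and all samples outside $I$.

For $n=\infty$, the sequence $M_\ell(x)$ is deterministic and nonincreasing. Every $x\in\mathcal U$ is captured, because $M_0(x)\le\theta^3$. At most $\sqrt\varepsilon B\le\theta B$ samples lie outside $\mathcal U$, so all $\mathcal A_\ell$ hold. By (1) and (5), the ratio $\|\Phi_\ell(x)-\Phi_\ell(\tilde x)\|^2/t_\ell$ is multiplied by at most $0.985$ in each layer for $x,\tilde x\in\mathcal U$. This proves (ii). ∎

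### D. Proof of Theorem III.1

For each of the three activations, $\phi(x)=(x+\psi(x))/2$ with $\psi$ smooth and even. At gain one, $\psi$ is $2\log\cosh(x/2)$ for softplus, $x\tanh(x/2)$ for SiLU, and $x\operatorname{erf}(x/\sqrt2)$ for GELU. At every gain, $|\phi'|\le2$, and both $\phi''(x)$ and $x\phi''(x)$ are bounded.

The function $\tilde\Gamma(q)=\mathbb E[((1-q)\xi^2+q)^{-1}]$ is at least one and tends to infinity as $q\downarrow0$. Fix $q_*\in(0,1/20]$ such that $\tilde\Gamma\ge20$ on $(0,20q_*]$.

*Step 1: a variance comparison.* Let $\tilde\psi$ be the even function with $\tilde\psi(0)=0$ and $\tilde\psi'(x)=\inf_{y\ge x}\psi'(y)$ for $x\ge0$. Define
$$N(a,v)=\frac{\operatorname{Var}\psi(a+vg)}{v^2},\qquad \tilde N(v)=\frac{\operatorname{Var}\tilde\psi(vg)}{v^2}.$$
Both $N(0,\cdot)$ and $\tilde N$ extend continuously by zero to $v=0$.

Let $Q_a$ be the quantile function of $|a+g|$. Let $J$ be the standard Gaussian density composed with the standard Gaussian quantile function, which is concave. Then $1/Q_a'(r)=J(\alpha)+J(\beta)$, where the two tail probabilities satisfy $\alpha+\beta=1-r$. This sum is largest for $\alpha=\beta$, which is the case $a=0$. Hence $Q_a'\ge Q_0'$, and so $Q_a\ge Q_0$. Now use
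$$N(a,v)=\iint_{0<r<r'<1}\Big(\int_r^{r'}\psi'\big(vQ_a(y)\big)\,Q_a'(y)\,dy\Big)^2dr\,dr'$$
and the corresponding formula for $\tilde N$. They show that $N(a,v)\ge\tilde N(v)$, and that $\tilde N$ is nondecreasing and positive on $(0,\infty)$. We claim that
$$\tilde N(\rho v)>N(0,v)\qquad\text{for }0<v\le2/\sqrt{q_*}. \tag{9}$$

For softplus, $\tilde\psi=\psi$ and $\psi'$ is strictly increasing, which gives (9). For GELU and SiLU at gain one, $\psi''(0)>0$ and $\psi'$ has a positive lower bound on each $[x_0,\infty)$ with $x_0>0$. So $\tilde\psi=\psi$ near zero. Dominated convergence gives
$$\tilde N(v)\sim N(0,v)\sim\tfrac12\psi''(0)^2v^2\qquad(v\to0).$$
A gain $\gamma$ replaces $v$ by $\gamma v$, so (9) holds for $\gamma\le\gamma_0(\rho)$.

*Step 2: symmetric states.* Let $n=\infty$, start from a $(k,\rho)$-batch, and put $f=k/B\le1/2$. Every $\Sigma_\ell$ is invariant under permutations within the long block ($i=1$) and the short block ($i=0$). Let $2\tau_i^2$ be the squared distance within block $i$. In law,
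$$\langle w,z_b\rangle=\mu_i\xi+\tau_i(g_b-\bar g_i)\qquad(b\text{ in block }i),$$
where $\bar g_i$ is the block average and $f\mu_1+(1-f)\mu_0=0$.

Besides the zero eigenvalue on the constants, $\Sigma$ has eigenvalues $p=f\mu_1^2+(1-f)\mu_0^2$, $\tau_1^2/B$, and $\tau_0^2/B$. Their multiplicities are $1$, $k-1$, and $B-k-1$. Put $q=1-p$ and $\tilde s^2=p\xi^2+q$. Then
$$\mu_0^2\le2f,\qquad \tau_0\le2,\qquad t\ge q-\frac7{k-1},\qquad \mathbb E(s^2-\tilde s^2)^2\le\frac2{k-1}. \tag{10}$$

*Step 3: one layer.* Let $\tau_i'$ and $q'$ be the parameters of the next layer, and put $\Lambda_i=V\tau_i'^2/\tau_i^2$. For $a\ne b$ in block $i$,
$$\Lambda_i=\mathbb E\Big[\frac{(g_a-g_b)^2}{2s^2}\Big(\int_0^1\phi'\Big(\frac{X_r-\tau_i\bar g_i}s\Big)dr\Big)^2\Big],\qquad X_r=\mu_i\xi+\tau_i\big(rg_a+(1-r)g_b\big).$$
All limits in this step are taken as $k\to\infty$ and $f\to0$, uniformly over symmetric states with $q\ge q_*$.

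By (10), $s/\tilde s\to1$ in probability. Also $\tau_i\bar g_i/X_r\to0$ in probability, uniformly in $r$, because $X_r$ is Gaussian with variance at least $\tau_i^2/2$. Since $x\phi''(x)$ is bounded, $\phi'(\alpha x)-\phi'(x)\to0$ uniformly as $\alpha\to1$. The prefactor $(g_a-g_b)^2/(2s^2)$ is bounded in $L^2$ by (2) and (10).

We may therefore replace $s$ by $\tilde s$ and drop $\bar g_i$, at a cost $o(1)$. We may also drop $\mu_0$, because $\phi'$ is Lipschitz. The resulting expectation is that of a conditional variance given $\xi$. Averaging over $\pm\xi$ cancels the covariance between the odd and even parts of $\phi$, and leaves
$$\Lambda_1=\mathbb E\,\frac{1+N(\mu_1\xi/\tilde s,\ \tau_1/\tilde s)}{4\tilde s^2}+o(1),\qquad \Lambda_0=\mathbb E\,\frac{1+N(0,\ \tau_0/\tilde s)}{4\tilde s^2}+o(1). \tag{11}$$

*Step 4: iteration.* Choose $k_0$ large and $f_0$ small. Initially $\tau_1=\rho\tau_0$ and $p\le1/(k-1)$. We show that the conditions $q\ge q_*$ and $\tau_1\ge\rho\tau_0$ persist.

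By (11), $\Lambda_i\ge\tilde\Gamma(q)/5$. Since $V\le4$, we get $q'\ge q\,\tilde\Gamma(q)/20$. This is at least $q_*$ both for $q\ge20q_*$ and for $q_*\le q\le20q_*$.

Next, $\tau_1^2\ge q\ge q_*$ and $\tau_0/\tilde s\le2/\sqrt{q_*}$. By Step 1, the first numerator in (11) is never smaller than the second. On $\{|\xi|\le1\}$ we have $\tilde s\le1$, and their difference is at least
$$\Delta=\min_{0\le v\le2/\sqrt{q_*}}\Big[\tilde N\big(\max\{\rho v,\sqrt{q_*}\}\big)-N(0,v)\Big]>0 .$$
Hence $\Lambda_1-\Lambda_0\ge\Delta/8$. By (2) and $t\ge q_*/2$, we also have $\Lambda_0\le4\Gamma\le11/q_*$. The ratio $\tau_1^2/\tau_0^2$ thus grows by a factor of at least $1+q_*\Delta/88$ in every layer. As $\tau_1^2\le B/(k-1)$, it follows that $\tau_0\to0$.

*Step 5: conclusion.* Let $\varepsilon<1$ be given by Theorem II.4 for $\delta=q_*/4$ and the given $\theta$. Require $3\sqrt{f_0}<\varepsilon$. By (10) and Step 4, there is a depth $\ell_0$ at which $t\ge q_*/2$ and all short samples have norm at most $2\sqrt f$. At that depth, $m\le3\sqrt f<\varepsilon$. So the hypotheses of Theorem II.4 hold strictly, and the short samples lie in the interior of $\mathcal U$.

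The infinite-width map $\Sigma\mapsto\Sigma'$ is continuous along this trajectory, by bounded convergence and $V>0$. The same conditions therefore hold at depth $\ell_0$ for all nearby input batches. Theorem II.4(ii), started at $\ell_0$, proves (i).

Finally, continuity and the concentration of $H$ in Appendix B show, by induction on the depth, that the finite-width matrix $\Sigma_{\ell_0}$ converges in probability to its infinite-width value. For large $n$, the hypotheses of Theorem II.4 thus hold at depth $\ell_0$ with probability at least $1-\theta$. Theorem II.4(i) proves (ii). ∎
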